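\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\en}{\mathbf{e}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal Conditioning of the Companion-Matrix Lyapunov Inequality
and the Sharp Order of Peaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how well conditioned a quadratic Lyapunov function of a real
Hurwitz companion matrix $A$ of order $n$ can be, and how small the
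transient peak of $e^{At}$ can be, in the Euclidean norm of the companion
coordinates. Let $\kappa_n(\sigma)$ be the least condition number of a
solution $X\succ0$ of $A^\top X+XA\preceq-2\sigma X$, minimized also over
$A$. We prove that $\kappa_n(0)$ equals the least condition number of a real
positive definite Hankel matrix of order $n$. This common value is
asymptotic to $K\gamma^{n-1}/\sqrt n$, where $\gamma=e^{4G/\pi}$, $G$ is
Catalan's constant and $K\approx0.278$ is explicit, which closes the gap of
order $n$ in Beckermann's bounds for Hankel matrices. A similar formula
holds for each fixed $\sigma\in(0,1)$, while for $\sigma\ge1$ the optimum is
exactly the squared norm of a Pascal matrix. We then show that the least
worst-case peak of a chain of $n$ integrators has order
$n^{-3/4}\gamma^{n/2}$, both for static linear feedback and for arbitrary
controls. For poles confined to $\Re s\le-\sigma$, with
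$\sigma\ge\sigma_0>1$, we find the order of the least peak uniformly in $n$
and $\sigma$.
\end{abstract}

\section{Introduction}

A quadratic Lyapunov function certifies stability and also bounds the
transient. If $X\succ0$ and $\sigma\ge0$ satisfy
\begin{equation}\label{eq:lyap}
  A^\top X+XA\preceq-2\sigma X,
\end{equation}
then
\[
  \|e^{At}\|\le\sqrt{\cond X}\;e^{-\sigma t}\qquad(t\ge0).
\]
Minimizing the condition number of $X$ over all feedback gains is therefore
a standard way to limit overshoot \cite{BoydEtAl,ApkarianNoll}. The basic
single-input plant is the chain of integrators $y^{(n)}=u$. Its closed loops
under linear state feedback are the real companion matrices
\begin{equation}\label{eq:companion}
A=\begin{bmatrix}
0&1&&\\
&\ddots&\ddots&\\
&&0&1\\
-a_0&\cdots&-a_{n-2}&-a_{n-1}
\end{bmatrix},
\qquad a(s)=s^n+\sum_{k=0}^{n-1}a_ks^k .
\end{equation}

For Hurwitz matrices of this form, the signs of the entries of $X$ are now
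understood. Fortuna conjectured that they are all nonnegative. This was
proved for real spectra in \cite{FerranteJune}, and in general by Ferrante
\cite{Ferrante} and by Wang, Colaneri and Chen \cite{WCC}. Here we ask about
sizes. We define
\begin{align*}
\kappa_n(\sigma)&:=\inf\{\cond X:\ X\succ0\text{ satisfies \eqref{eq:lyap}
for some Hurwitz companion }A\},\\
\mu_n(\sigma)&:=\inf\Bigl\{\sup_{t\ge0}\|e^{At}\|:\ A\text{ Hurwitz
companion with spectrum in }\Re s\le-\sigma\Bigr\}.
\end{align*}
Thus $\sqrt{\kappa_n(\sigma)}$ is the best overshoot that a quadratic
function can certify at decay rate $\sigma$, and $\mu_n(\sigma)$ is the peak
that no admissible pole placement can avoid. Like entrywise nonnegativity,
both depend on the coordinates. We always use the Euclidean norm of
$(y,\dot y,\dots,y^{(n-1)})$.

The growth of $\mu_n(\sigma)$ with $\sigma$ is the classical peaking
phenomenon. Izmailov \cite{Izmailov} proved a lower bound
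$c_n\sigma^{n-1}$, and Sussmann and Kokotovi\'c \cite{SK} showed how peaking
obstructs nonlinear stabilization. Polyak and Smirnov \cite{PS} gave explicit
lower estimates and exhibited large deviations for other pole locations. We
know of no bounds that match in their dependence on $n$. Exponential
ill-conditioning of discrete-time Gramians is studied in \cite{MR}, and the
ratio between the Lyapunov bound and the true peak of a given matrix in
\cite{Similarity}.

The closest earlier result comes from numerical linear algebra. Let
\[
G=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2},\qquad
\gamma:=e^{4G/\pi}\approx3.210 .
\]
Beckermann \cite{Beckermann} proved that, for $n\ge3$, the least condition
number of a real positive definite Hankel matrix of order $n$ lies between
$\gamma^{n-1}/(16n)$ and $\gamma^n/2$. Up to signs, the controllability
Gramian of \eqref{eq:companion} with its standard input is a Hankel matrix
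\cite{SA}, so these bounds concern one particular Lyapunov function of each
$A$. The same exponent appears in Kalyabin's logarithmic asymptotics for
extension operators in Sobolev spaces \cite{Kalyabin}. The constant $\gamma$
is due to these works.

We first show that allowing all Lyapunov functions gains nothing:
$\kappa_n(0)$ is exactly the Hankel optimum. We then prove that
\[
\kappa_n(0)\sim K\,\frac{\gamma^{n-1}}{\sqrt n},\qquad
K=\frac12\exp\Bigl(\frac4{\pi^2}\int_0^\infty\frac{u}{\sinh u}
\log\frac{u}{\pi\tanh u}\,du\Bigr)\approx0.278,
\]
which also settles the Hankel problem up to a factor $1+o(1)$. A formula of
the same type holds for each fixed $\sigma\in(0,1)$. For $\sigma\ge1$ we
compute $\kappa_n(\sigma)$ exactly in every dimension. For the peak itself
we obtain
\[
\mu_n(0)\asymp\frac{\gamma^{n/2}}{n^{3/4}},\qquad
\mu_n(\sigma)\asymp\frac{(1+\sigma)^{n-1}}{n^{3/4}(1+n/\sigma)^{1/4}}
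\quad(\sigma\ge\sigma_0>1),
\]
with absolute constants in the first relation and constants depending only
on $\sigma_0$ in the second. The first lower bound holds for every control
law, including nonlinear and time-varying ones.

Our starting point is the device used in \cite{Ferrante} of pairing the
entrywise order with the semidefinite order through the Frobenius product.
The positivity theorem of \cite{Ferrante,WCC} implies that a Hurwitz spectral
factor dominates, entry by entry, every sum-of-squares representation of its
spectral density. We give a direct proof of this consequence. It reduces the
dual of the conditioning problem to an extremal problem for one spectral
factor, which the Poisson formula makes tractable.

Section~\ref{sec:aux} collects the auxiliary results, and
Section~\ref{sec:duality} proves the duality theorem.
Section~\ref{sec:cond} evaluates $\kappa_n(\sigma)$, and
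Section~\ref{sec:peak} treats the peak. Consequences for control and
filtering are described in Section~\ref{sec:interp}, and the remaining
questions in Section~\ref{sec:concl}.

{\bf Notation.}
We assume $n\ge2$, put $N:=n-1$, and number vector and matrix entries from
$0$ to $N$. The last canonical vector is $\en$. On the space $\Sn$ of real
symmetric matrices, $\langle X,Y\rangle=\tr(XY)$, the symbol $\succeq$ is the
semidefinite order, and $\ge$ is the entrywise order. Vector norms are
Euclidean and matrix norms are spectral. The unit circle is $\T$, with
normalized arc length $m$.

We identify the space $\Pol_n$ of real polynomials of degree less than $n$
with $\R^n$ through $p(s)=p^\top v(s)$, where $v(s):=(1,s,\dots,s^N)^\top$.
Thus $\|p\|^2=\int_\T|p|^2dm$. We write
$\Pi_\sigma:=\{\Re s>-\sigma\}$ and $\ell_\sigma:=\{\Re s=-\sigma\}$.
Unless stated otherwise, $c$ and $C$ are positive absolute constants that may
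change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Auxiliary results}\label{sec:aux}

Every companion matrix satisfies
\begin{equation}\label{eq:resolvent}
(sI-A)v(s)=a(s)\en .
\end{equation}
In particular, $A^\top r$ is the polynomial $sr(s)$ whenever
$r\in\Pol_{n-1}$. Fix $\sigma\ge0$. We call $Y\in\Sn$
\emph{$\sigma$-dissipative} if
\[
\bigl((s+\sigma)r\bigr)^\top Y\,r\le0\qquad\text{for all }r\in\Pol_{n-1},
\]
and \emph{$\sigma$-lossless} if equality always holds. The first lemma
restates classical facts on companion Gramians; compare \cite{SA}.

\begin{lemma}\label{lem:lossless}
(i) If $X\succ0$ satisfies \eqref{eq:lyap} for a companion matrix $A$, then
$X^{-1}$ is $\sigma$-dissipative.

(ii) If $Y\succ0$ is $\sigma$-lossless, then $X=Y^{-1}$ satisfies
\eqref{eq:lyap} for a companion matrix $A$ such that $A+\sigma I$ is Hurwitz.

(iii) The $0$-lossless matrices are the matrices $[i^{j-k}h_{j+k}]$ with all
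$h_l$ real and $h_l=0$ for odd $l$.
\end{lemma}

\begin{proof}
For (i), multiply \eqref{eq:lyap} by $X^{-1}$ on both sides and evaluate the
quadratic form at $r\in\Pol_{n-1}$.

For (ii), let $A_0$ be the companion matrix of $s^n$. The quadratic form of
$(A_0+\sigma I)Y+Y(A_0+\sigma I)^\top$ vanishes on $\Pol_{n-1}$, so this
matrix equals $\en g^\top+g\en^\top$ for some $g\in\R^n$. The companion
matrix $A=A_0-\en(g+\en/2)^\top Y^{-1}$ then satisfies
\[
(A+\sigma I)Y+Y(A+\sigma I)^\top=-\en\en^\top .
\]
This gives \eqref{eq:lyap}, and $A+\sigma I$ is Hurwitz because $(A,\en)$ is
controllable.

For (iii), losslessness means $Y_{j+1,k}+Y_{j,k+1}=0$ for $j,k<N$.
Equivalently, the Hermitian matrix $[i^{k-j}Y_{jk}]$ is Hankel. A Hermitian
Hankel matrix is real, which forces the entries with $j+k$ odd to vanish.
\end{proof}

Let $q=(q_1,\dots,q_r)$ be a nonzero tuple of elements of $\Pol_n$, of any
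finite length. Set
\[
|q(s)|^2:=\sum_j|q_j(s)|^2,\qquad \|q\|^2:=\sum_j\|q_j\|^2,\qquad
Q:=\sum_jq_jq_j^\top .
\]
We call $Q$ the \emph{Gram matrix} of $q$. Every nonzero $Q\succeq0$ arises in
this way. By spectral factorization there is a unique $p\in\Pol_n$, with
positive leading coefficient and no zeros in $\Pi_\sigma$, such that
$|p|=|q|$ on $\ell_\sigma$. The last condition is equivalent to
\begin{equation}\label{eq:factor}
p(s)p(-s-2\sigma)=\sum_jq_j(s)q_j(-s-2\sigma).
\end{equation}
We call $p$ the \emph{$\sigma$-factor} of $q$. The next lemma says that
$pp^\top$ is larger than $Q$ in one sense and smaller in another.

\begin{lemma}\label{lem:two-orders}
Let $p$ be the $\sigma$-factor of a tuple with Gram matrix $Q$. Then

(i) $pp^\top\ge Q$ entrywise;

(ii) $\langle pp^\top,Y\rangle\le\langle Q,Y\rangle$ for every
$\sigma$-dissipative $Y$.
\end{lemma}

\begin{proof}
The rational functions $q_j/p$ are bounded on $\ell_\sigma$ and have no poles
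in $\Pi_\sigma$. By the maximum principle, $|q|\le|p|$ in $\Pi_\sigma$.

If $\xi\in\R^r$ and $\|\xi\|<1$, then $p+\sum_j\xi_jq_j$ has no zeros in the
open right half-plane and is positive at $s=1$. Factoring it over $\R$ shows
that its coefficients are nonnegative. Varying $\xi$, we get
$p_k\ge\sqrt{Q_{kk}}$ for every $k$, and hence $p_kp_l\ge Q_{kl}$. This proves
(i).

By \eqref{eq:factor} we can write
\begin{equation}\label{eq:Z}
p(s)p(t)-\sum_jq_j(s)q_j(t)=(s+t+2\sigma)Z(s,t),
\end{equation}
where $Z$ is a real symmetric polynomial of degree at most $n-2$ in each
variable. Pick's theorem \cite{AM} states that
$(1-f(s)f(t)^*)/(s+\bar t+2\sigma)$ is a positive semidefinite kernel whenever
$f$ is a holomorphic row vector of norm at most one in $\Pi_\sigma$. Taking
$f=q/p$, we see that $Z(s,\bar t)$ is such a kernel too. Therefore
$Z(s,t)=\sum_lr_l(s)r_l(t)$ with $r_l\in\Pol_{n-1}$, and \eqref{eq:Z} gives
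\[
\langle pp^\top-Q,Y\rangle=2\sum_l\bigl((s+\sigma)r_l\bigr)^\top Yr_l\le0 .
\qedhere
\]
\end{proof}

When $\sigma=0$ and $p$ is Hurwitz of degree $N$, reducing \eqref{eq:Z}
modulo $p(s)$ and $p(t)$ shows that the coefficient matrix of $Z$ solves a
companion Lyapunov equation with positive semidefinite forcing. In that case
(i) also follows from the theorem of \cite{Ferrante,WCC}. The direct proof
above is a form of Bernstein's majorization argument.

For $z\in\Pi_\sigma$, let
$d\omega_z(s):=\pi^{-1}(\Re z+\sigma)|s-z|^{-2}|ds|$ be harmonic measure on
$\ell_\sigma$. Every polynomial $p$ without zeros in $\Pi_\sigma$ obeys the
Poisson formula
\begin{equation}\label{eq:poisson}
\log|p(z)|=\int_{\ell_\sigma}\log|p|\,d\omega_z .
\end{equation}
The exponential growth rates below are governed by
\[
U(z):=\int_{\ell_\sigma}\log\max(1,|s|)\,d\omega_z(s)>0 .
\]

\begin{lemma}\label{lem:U}
Let $0\le\sigma<1$. There is $c_\sigma>0$ such that
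$U(e^{i\theta})\le U(1)-c_\sigma\theta^2$ whenever $|\theta|\le\pi$ and
$e^{i\theta}\in\Pi_\sigma$. For $\sigma=0$ we have $U=\Re\,\Omega$, where
\[
\Omega(z):=\frac2\pi\int_0^z\frac{\arctan s}{s}\,ds .
\]
In this case $e^{2U(1)}=\gamma$ and
$\partial_\theta^2U(e^{i\theta})=-1/(\pi\cos\theta)$. Moreover,
$\Omega(iy)=\log\max(1,|y|)+i\varphi(y)$ with $\varphi$ real and
\begin{equation}\label{eq:curvature}
|\varphi''(y)|\ge c\min(|y|,|y|^{-3})\qquad(y\ne0,\pm1).
\end{equation}
\end{lemma}

\begin{proof}
We have $\log\max(1,|s|)=\int_\T\log|s-\zeta|\,dm(\zeta)$. Let $\zeta'$ be
$\zeta$ if $\zeta\notin\Pi_\sigma$, and the mirror image of $\zeta$ in
$\ell_\sigma$ otherwise. Then $|s-\zeta|=|s-\zeta'|$ on $\ell_\sigma$. By
\eqref{eq:poisson} and conjugation symmetry,
\[
U(z)=\frac12\int_\T\log|g_\zeta(z)|\,dm(\zeta),\qquad
g_\zeta(z):=z^2-2\Re[\zeta']z+|\zeta'|^2 .
\]
The coefficients of $g_\zeta$ are nonnegative, so
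$|g_\zeta(e^{i\theta})|^2\le g_\zeta(1)^2-4|\Re\zeta'|(1-\cos\theta)$. Since
$\Re\zeta'\ne0$ almost everywhere, the first assertion follows.

The function $\Omega$ is holomorphic in $\Pi_0$ and continuous up to the
boundary. The boundary value of $\arctan s$ at $s=iy$ is $i\artanh y$ for
$0<y<1$, and $\pi/2+i\artanh(1/y)$ for $y>1$. This gives the stated form of
$\Omega(iy)$, with $\varphi$ odd and
\[
\varphi'(y)=\frac2\pi\sum_{k\ge0}\frac{y^{2k}}{2k+1}\quad(|y|<1),\qquad
\varphi'(y)=\frac2\pi\sum_{k\ge0}\frac{y^{-2k-2}}{2k+1}\quad(|y|>1).
\]
Differentiating these series gives \eqref{eq:curvature}. Because
$\Omega(z)=\log z+\Omega(1/z)$, the difference $\Omega(z)-\log(1+z)$ is
bounded. Hence $\Re\,\Omega$ is the Poisson integral of its boundary values,
which is $U$. Finally, $\Omega(1)=2G/\pi$, and at $z=e^{i\theta}$ we have
$\partial_\theta^2\Omega=-2z/(\pi(1+z^2))=-1/(\pi\cos\theta)$.
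\end{proof}

The last lemma reduces the transient to oscillatory integrals. Let
$\mathcal Z:=\{z\in\C:z^{4n}=-1\}$. Note that $\mathcal Z=-\mathcal Z$ and
that $|\Re z|\ge1/(2n)$ on $\mathcal Z$.

\begin{lemma}\label{lem:transient}
For a Hurwitz companion matrix $A$, a point $z\in\mathcal Z$ and $t\ge0$, put
\[
J(z,t):=\frac1{2\pi}\int_\R\frac{v(iy)\,e^{iyt}}{a(iy)(z-iy)}\,dy .
\]
Then
\[
\|e^{At}\|^2\le2n+\frac1{2n}\sum_{z\in\mathcal Z}|a(z)|^2\,\|J(z,t)\|^2 .
\]
\end{lemma}

\begin{proof}
Using \eqref{eq:resolvent} at $s$ and at $z$, we find
\[
\frac{a(z)v(s)}{a(s)(z-s)}=\Bigl((sI-A)^{-1}-\frac1{s-z}I\Bigr)v(z).
\]
This function is $O(|s|^{-2})$ at infinity. Closing the contour to the left
shows that $a(z)J(z,t)$ equals $e^{At}v(z)$ if $\Re z>0$, and
$e^{At}v(z)-e^{zt}v(z)$ if $\Re z<0$. In both cases
$\|e^{At}v(z)\|\le\sqrt n+|a(z)|\,\|J(z,t)\|$. Since
$\sum_{z\in\mathcal Z}v(z)v(z)^*=4nI$, the squared Frobenius norm of $e^{At}$
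is the average of $\|e^{At}v(z)\|^2$ over $\mathcal Z$.
\end{proof}

We shall estimate $J$ by van der Corput's lemma \cite[Ch.~VIII, \S1]{Stein}.
For an absolutely continuous function $F$ on an interval $I$, write
$[F]_I:=\sup_I\|F\|+\int_I\|F'\|$. This norm is submultiplicative. If $I$ is
bounded, and $\Phi$ is real and smooth with $|\Phi''|\ge\lambda>0$ in the
interior of $I$, then
\begin{equation}\label{eq:vdc}
\Bigl\|\int_IF e^{i\Phi}\Bigr\|\le C\lambda^{-1/2}[F]_I .
\end{equation}
The vector case follows from the scalar case by pairing with a unit vector,
so $C$ does not depend on the dimension.

\section{A duality between Lyapunov inequalities and spectral factorization}
\label{sec:duality}

We begin with a sufficient condition for an order interval to contain a
lossless matrix.

\begin{proposition}\label{prop:separation}
Let $\sigma\ge0$, and let $L,Y\in\Sn$ satisfy $L\ge0$ entrywise and
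$L\preceq Y$. Suppose that $p^\top Lp\le\langle Q,Y\rangle$ for every nonzero
tuple, where $Q$ is its Gram matrix and $p$ its $\sigma$-factor. Then there is
a $\sigma$-lossless $Y_0$ with $L\preceq Y_0\preceq Y$.
\end{proposition}

\begin{proof}
The hypotheses persist when $Y$ is replaced by $Y+\eps I$. By compactness we
may therefore assume that $D:=(Y-L)^{1/2}$ is invertible.

Suppose that the compact convex set $\{Y_0:L\preceq Y_0\preceq Y\}$ misses the
subspace of $\sigma$-lossless matrices. Then some $W\in\Sn$ is orthogonal to
the subspace and has positive inner product with every element of the set.
Split $DWD=W_+-W_-$ into its positive and negative parts, and put
$Q_\pm:=D^{-1}W_\pm D^{-1}\succeq0$, so that $W=Q_+-Q_-$. If $E$ is the
orthogonal projection onto the range of $W_-$, then $L+DED$ lies in the set.
Consequently
\begin{equation}\label{eq:strict}
0<\langle W,L+DED\rangle=\langle W,L\rangle-\tr W_-
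=\langle Q_+,L\rangle-\langle Q_-,Y\rangle .
\end{equation}

For $s\in\ell_\sigma$, the matrix $\Re[v(s)v(s)^*]$ is $\sigma$-lossless.
Hence $v(s)^*Q_+v(s)=v(s)^*Q_-v(s)$ on $\ell_\sigma$. As $W\ne0$, the matrices
$Q_+$ and $Q_-$ are Gram matrices of two nonzero tuples with the same
$\sigma$-factor $p$. Lemma~\ref{lem:two-orders}(i), the nonnegativity of $L$
and the hypothesis now give
\[
\langle Q_+,L\rangle\le\langle pp^\top,L\rangle\le\langle Q_-,Y\rangle,
\]
which contradicts \eqref{eq:strict}.
\end{proof}

\begin{theorem}\label{thm:sandwich}
Let $\sigma\ge0$. If $L\in\Sn$ is entrywise nonnegative and $Y\succeq L$ is
$\sigma$-dissipative, then some $\sigma$-lossless $Y_0$ satisfies
$L\preceq Y_0\preceq Y$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:two-orders}(ii),
$p^\top Lp\le p^\top Yp\le\langle Q,Y\rangle$. Apply
Proposition~\ref{prop:separation}.
\end{proof}

\begin{theorem}\label{thm:duality}
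For all $n\ge2$ and $\sigma\ge0$,
\begin{equation}\label{eq:duality}
\kappa_n(\sigma)=\sup_{q\ne0}\frac{\|p\|^2}{\|q\|^2},
\end{equation}
where $q$ ranges over tuples in $\Pol_n$ and $p$ is the $\sigma$-factor of
$q$. The infimum defining $\kappa_n(\sigma)$ is attained by a matrix $X$ whose
inverse is $\sigma$-lossless. Moreover, $\kappa_n(0)$ is the least condition
number of a real positive definite Hankel matrix of order $n$.
\end{theorem}

\begin{proof}
Denote the supremum by $\Gamma$. Lemma~\ref{lem:two-orders}(i) gives
$\Gamma\ge1$. If $Y\succ0$ is $\sigma$-dissipative,
Lemma~\ref{lem:two-orders}(ii) gives
$\lambda_{\min}(Y)\|p\|^2\le\lambda_{\max}(Y)\|q\|^2$. Thus
\begin{equation}\label{eq:weak}
\cond Y\ge\Gamma,
\end{equation}
and $\Gamma\le\kappa_n(\sigma)<\infty$ by Lemma~\ref{lem:lossless}(i).
Conversely, Proposition~\ref{prop:separation} with $L=I$ and $Y=\Gamma I$
yields a $\sigma$-lossless $Y_0$ with $I\preceq Y_0\preceq\Gamma I$. By
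Lemma~\ref{lem:lossless}(ii), $X=Y_0^{-1}$ is admissible. This proves the
first two assertions.

By Lemma~\ref{lem:lossless}(iii), $\kappa_n(0)$ is the least condition number
of a real positive definite Hankel matrix whose odd antidiagonals vanish. This
restriction costs nothing. Indeed, if $H\succ0$ is Hankel and
$\Sigma=\operatorname{diag}((-1)^k)$, then $(H+\Sigma H\Sigma)/2$ has the
restricted form, and its spectrum lies in
$[\lambda_{\min}(H),\lambda_{\max}(H)]$.
\end{proof}

\section{The optimal condition number}\label{sec:cond}

The behaviour of \eqref{eq:duality} depends on whether the line $\ell_\sigma$
enters the open unit disc.

\subsection{Decay rates $\sigma\ge1$}

Let $P_n(x):=\bigl[\binom kj x^{k-j}\bigr]_{j,k=0}^N$ be the upper triangular
Pascal matrix. It represents the map $r(s)\mapsto r(s+x)$ on $\Pol_n$.

\begin{theorem}\label{thm:pascal}
For all $n\ge2$ and $\sigma\ge1$, we have
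$\kappa_n(\sigma)=\|P_n(2\sigma)\|^2$.
\end{theorem}

\begin{proof}
Define $(Sr)(s):=r(-s-2\sigma)$ on $\Pol_n$. Then $\|S\|=\|P_n(2\sigma)\|$,
and $|Sr|=|r|$ on $\ell_\sigma$. So $r\ne0$ and $Sr$ have the same
$\sigma$-factor $p$, and $\|Sr\|\le\|p\|$ by Lemma~\ref{lem:two-orders}(i).
Theorem~\ref{thm:duality} gives $\kappa_n(\sigma)\ge\|S\|^2$.

Now let $q$ be any nonzero tuple, with $\sigma$-factor $p$. By the
Fej\'er--Riesz theorem there is a real polynomial $r$, with all its zeros in
the closed unit disc, such that $|r|=|q|$ on $\T$. After multiplication by a
power of $s$, it has degree exactly $N$. The maximum principle for $q/r$
outside the disc gives $|q(s)|\le|r(s)|$ for $|s|\ge1$. Since $\sigma\ge1$, it
follows that $|p|\le|Sr|$ on $\ell_\sigma$.

The zeros of $Sr$ have real part at most $1-2\sigma\le-\sigma$. Hence
$|p|\le|Sr|$ on the closure of $\Pi_\sigma$, which contains $\T$. We conclude
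that $\|p\|\le\|S\|\,\|r\|=\|S\|\,\|q\|$.
\end{proof}

\subsection{Decay rates $0\le\sigma<1$}

We sweep the parts of $\omega_z$ inside and outside the disc onto $\T$,
obtaining the densities
\[
w_{1,z}(\zeta):=\int_{|s|<1}\frac{1-|s|^2}{|\zeta-s|^2}\,d\omega_z(s),\qquad
w_{2,z}(\zeta):=\int_{|s|>1}\frac{|s|^2-1}{|\zeta-s|^2}\,d\omega_z(s).
\]
They are positive, and $\int_\T(w_{1,z}+w_{2,z})\,dm=1$. Each integrand has
$L^2(m)$ norm $\bigl((1+|s|^2)/|1-|s|^2|\bigr)^{1/2}$, which is
$\omega_z$-integrable because $\ell_\sigma$ crosses $\T$ transversally. So
both densities lie in $L^2(m)$, and
\[
\mathcal E(z):=\sum_{j=1}^2\int_\T w_{j,z}\log w_{j,z}\,dm
\]
is finite. We also set $\gamma_\sigma:=e^{2U(1)}>1$ and
$\beta_\sigma:=-\partial_\theta^2U(e^{i\theta})|_{\theta=0}$, which is
positive by Lemma~\ref{lem:U}.

\begin{theorem}\label{thm:asymptotics}
For each fixed $\sigma\in[0,1)$, as $n\to\infty$,
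\[
\kappa_n(\sigma)\sim\frac{e^{\mathcal E(1)}}{\sqrt{4\pi\beta_\sigma}}\,
\frac{\gamma_\sigma^{\,n-1}}{\sqrt n}.
\]
In particular, $\kappa_n(0)$, and with it the least condition number of a real
positive definite Hankel matrix of order $n$, is asymptotic to
$K\gamma^{n-1}/\sqrt n$, where
\[
K=\frac12\exp\Bigl(\frac4{\pi^2}\int_0^\infty\frac{u}{\sinh u}
\log\frac{u}{\pi\tanh u}\,du\Bigr).
\]
\end{theorem}

\begin{proof}
We estimate the right side of \eqref{eq:duality}. As in the classical analysis
of the smallest eigenvalue of Hankel matrices with a fixed weight \cite{WW},
the norm will concentrate near one point of $\T$. By Lemma~\ref{lem:U} and
Laplace's method, every fixed open arc $I$ with
$1\in I\subset\T\cap\Pi_\sigma$ satisfies
\begin{equation}\label{eq:laplace}
\int_Ie^{2NU}dm\sim\frac{\gamma_\sigma^N}{\sqrt{4\pi\beta_\sigma N}} .
\end{equation}
As $z\to1$, the density $d\omega_z/d\omega_1$ tends to one uniformly. So do
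the ratios $w_{j,z}/w_{j,1}$, and therefore $\mathcal E(z)\to\mathcal E(1)$.
Fix $\eps>0$.

\medskip
\noindent\textit{Lower bound.}
Add $\eps$ to a Fej\'er mean of $w_{j,1}$. The result is a positive even
trigonometric polynomial, so it equals $|f_j|^2$ for a real polynomial $f_j$
without zeros in the closed unit disc. We have
$\|f_1\|^2+\|f_2\|^2=1+2\eps$. By Fatou's lemma we can fix the order of the
means so that
\[
\sum_j\int_\T w_{j,z}\log|f_j|^2\,dm>\mathcal E(1)-\eps
\]
at $z=1$, and hence for all $z$ in an arc $I$ around $1$.

For large $N$, take $q=(f_1(s),\,s^Nf_2(1/s))$. On $\ell_\sigma$, bound $|q|$
from below by its first component where $|s|<1$ and by its second where
$|s|>1$. The functions $\log|f_1(s)|$ and $\log|f_2(1/s)|$ are bounded and
harmonic inside and outside the disc, respectively. Thus \eqref{eq:poisson}
gives
\[
\log|p(z)|^2\ge2NU(z)+\mathcal E(1)-\eps\qquad(z\in I).
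\]
Together with \eqref{eq:laplace}, this is the required lower bound up to the
factor $e^{-\eps}/(1+2\eps)$.

\medskip
\noindent\textit{Upper bound.}
Let $\|q\|=1$. Write $q=q^-+q^+$, where $q^-$ contains the terms of degree at
most $N/2$. Put
\[
g_1(s):=|q^-(s)|^2+\eps,\qquad g_2(s):=|s|^{-2N}|q^+(s)|^2+\eps .
\]
The functions $\log g_1$ and $\log g_2$ are bounded and subharmonic inside and
outside the disc, respectively, and $\int_\T(g_1+g_2)\,dm=1+2\eps$.

Let $\rho:=\min(|s|,1/|s|)$. By Cauchy--Schwarz, $\rho^N/(1-\rho^2)$ bounds
$|q^+(s)|^2$ when $|s|<1$, and it bounds $|s|^{-2N}|q^-(s)|^2$ when $|s|>1$.
The inequality $(x+y)^2\le(x^2+\eps)(1+y^2/\eps)$ therefore gives
\[
|q(s)|^2\le\max(1,|s|)^{2N}\,g_j(s)
\Bigl(1+\frac{\rho^N}{\eps(1-\rho^2)}\Bigr),
\]
with $j=1$ for $|s|<1$ and $j=2$ for $|s|>1$. By dominated convergence, the
$\omega_z$-integral of the logarithm of the last factor tends to zero as
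$N\to\infty$, uniformly for $z$ near $1$. We now use \eqref{eq:poisson} and
subharmonicity, followed by Jensen's inequality:
\begin{align*}
\log|p(z)|^2&\le2NU(z)+\sum_j\int_\T w_{j,z}\log g_j\,dm+o(1)\\
&\le2NU(z)+\mathcal E(z)+\log(1+2\eps)+o(1).
\end{align*}
The error term does not depend on $q$. Hence, on a fixed small arc $I$ around
$1$ and for all large $N$, we have $|p|^2\le e^{\mathcal E(1)+4\eps}e^{2NU}$.

The rest of $\T$ contributes an exponentially smaller amount than
\eqref{eq:laplace}. Indeed, $|q(s)|^2\le n\max(1,|s|)^{2N}$, so
$|p|^2\le ne^{2NU}$ in $\Pi_\sigma$, and Lemma~\ref{lem:U} applies on
$(\T\cap\Pi_\sigma)\setminus I$. If $z\in\T\setminus\Pi_\sigma$, then
$z':=-z-2\sigma$ has modulus at most one. Also $|p(z)|\le|p(z')|$, because $p$
is real and has no zeros in $\Pi_\sigma$. By \eqref{eq:factor},
$|p(z)|^2\le|q(z)|\,|q(z')|\le n$. Letting $\eps\to0$ in the two bounds proves
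the asymptotic formula.

\medskip
\noindent\textit{The case $\sigma=0$.}
Here $\gamma_0=\gamma$ and $\beta_0=1/\pi$. The measure $\omega_1$ is invariant
under $iy\mapsto i/y$, so $w_{1,1}=w_{2,1}$. The substitution $x=2y/(1+y^2)$
gives
\[
w_{1,1}(e^{i\theta})=\frac1{2\pi}\int_{-1}^1\frac{dx}{1-x\sin\theta}
=\frac{\artanh(\sin\theta)}{\pi\sin\theta}.
\]
Substituting $\sin\theta=\tanh u$ in $\mathcal E(1)$ yields
$e^{\mathcal E(1)}/2=K$.
\end{proof}

\section{The least transient peak}\label{sec:peak}

\subsection{Unconstrained poles and arbitrary controls}

To cover all control laws at once, define
\[
\mu_n^\circ:=\sup_{\|\xi\|=1}\ \inf_{x(0)=\xi}\ \sup_{t\ge0}\|x(t)\| ,
\]
where $\xi\in\R^n$ and the infimum is over all $x=(f,f',\dots,f^{(N)})^\top$
with real $f\in C^N[0,\infty)$. Every forward trajectory of the chain of
integrators has this form. In particular, $\mu_n^\circ\le\mu_n(0)$.

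\begin{theorem}\label{thm:peak}
There are absolute constants $c,C>0$ such that, for all $n\ge2$,
\[
c\,n^{-3/4}\gamma^{n/2}\le\mu_n^\circ\le\mu_n(0)\le C\,n^{-3/4}\gamma^{n/2}.
\]
\end{theorem}

\begin{proof}
\noindent\textit{Lower bound.}
Let $p$ be the $0$-factor of $(1,s^N)$. This is the monic Butterworth
polynomial, with $p(s)p(-s)=1+(-s^2)^N$ and zeros
$\lambda_k=ie^{i\pi(2k-1)/(2N)}$, $1\le k\le N$. Since
$|p(iy)|\ge\max(1,|y|)^N$, formulas \eqref{eq:poisson} and \eqref{eq:laplace}
give
\begin{equation}\label{eq:butterworth}
\|p\|\ge c\,n^{-1/4}\gamma^{n/2}.
\end{equation}

Let $g$ be the impulse response of $1/p$. The function $g^{(N)}$ on
$(0,\infty)$ has Laplace transform $H-1$, where $H(s):=s^N/p(s)$. Every bounded
trajectory satisfies
\begin{equation}\label{eq:reproducing}
p^\top x(0)=f^{(N)}(0)+\int_0^\infty\bigl(gf+g^{(N)}f^{(N)}\bigr)dt .
\end{equation}
To see this, integrate by parts $N$ times and use $g+(-1)^Ng^{(2N)}=0$. It
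follows that the right side is a linear function of $x(0)$ alone. For
$f=e^{st}$ with $s<0$, it equals $(1+(-s^2)^N)/p(-s)=p(s)$. The corresponding
initial states $v(s)$ span $\R^n$, which proves \eqref{eq:reproducing}.

We claim that $g$ and $g^{(N)}$ have $L^1$ norm at most $C\sqrt n$. We use the
Carlson--Beurling inequality
$\|F\|_{L^1}^2\le C\|\hat F\|_{L^2}\|\hat F'\|_{L^2}$ for the Fourier
transform. On the imaginary axis,
\[
\|p'/p\|_{L^2}\le\sum_k(\pi/|\Re\lambda_k|)^{1/2}\le CN .
\]
Also $|1/p|\le1$ and $\|1/p\|_{L^2}\le C$, so the claim holds for $g$.

For $g^{(N)}$, note that $|H|\le1$ and $|H'|\le N+|p'/p|$ on the axis. From
$H'/H=-\sum_k\lambda_k/(s(s-\lambda_k))$ we get $|H'(iy)|\le2N/y^2$ for
$|y|\ge2$, and by integration $|H(iy)-1|\le2N/|y|$ there. Split $H-1$ by a
smooth dyadic partition of unity. The piece supported in $|y|\le4$ contributes
at most $C\sqrt N$ to the $L^1$ norm. For $R=2,4,8,\dots$, the piece supported
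in $R\le|y|\le4R$ has $L^2$ norm at most $CR^{1/2}$, and its derivative has
$L^2$ norm at most $CNR^{-3/2}$. It contributes at most $C\sqrt{N/R}$. Summing
over $R$ proves the claim.

With $x(0)=p/\|p\|$, identity \eqref{eq:reproducing} now gives
$\|p\|\le C\sqrt n\,\sup_t\|x(t)\|$. The lower bound follows from
\eqref{eq:butterworth}.

\medskip
\noindent\textit{Choice of the poles.}
For the upper bound we may assume that $n$ is large. We modify a Butterworth
polynomial so that $1/a$ becomes small near $0$ and $\pm i$. At $0$ the
curvature in \eqref{eq:curvature} degenerates, and at $\pm i$ all $n$
components of $v$ have the same size.

Put $\eps:=n^{-1/2}$ and $d(s):=s^2+2s\sin\frac{\pi}{2n}+1$, a Hurwitz divisor
of $1+(-s^2)^n$. With $T_k$ the Chebyshev polynomial of degree $k$, define the
real even polynomial
\[
B(s):=1+(-s^2)^n-\eta\,d(s)d(-s)\,T_{2n-6}(is/2),
\]
where $\eta\in\R$ is chosen so that $B(\eps)=0$. Since
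$|T_{2n-6}(i\eps/2)|\ge\frac12e^{c\sqrt n}$ and $d(\pm\eps)\to1$, we have
$|\eta|\le Ce^{-c\sqrt n}$. For real $y$ we also have
$|T_k(y/2)|\le\max(1,|y|)^k$. Hence
\[
B(iy)=\max(1,|y|)^{2n}\bigl(1+\delta(y)\bigr),\qquad
\delta(y)=\min(|y|,1/|y|)^{2n}+O(e^{-c\sqrt n}),
\]
uniformly in $y$. In particular $B(iy)>0$, so $B(s)=b(s)b(-s)$ for a real monic
Hurwitz polynomial $b$ of degree $n$. By construction, $(s+\eps)d(s)$ divides
$b$. We choose
\[
a:=\frac b{\psi_n},\qquad \psi_n(s):=\frac{(s+\eps)d(s)}{(s+1)^3}.
\]
This is again a real monic Hurwitz polynomial of degree $n$.

The function $h:=e^{n\Omega}/b$ is bounded and holomorphic in $\Pi_0$, with
$h(1)>0$ and $|h(iy)|^2=1/(1+\delta(y))$. By \eqref{eq:poisson} and
Lemma~\ref{lem:U}, $\log|h|$ is the Poisson integral of its boundary values.
As $\int|\delta|\,d\omega_1=O(1/n)$, both $h(1)$ and $\int|h|^2d\omega_1$ equal
$1+O(1/n)$. Therefore
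\begin{equation}\label{eq:h}
\int|h-1|^2d\omega_1=\int|h|^2d\omega_1-2h(1)+1\le C/n .
\end{equation}
Moreover $|h|\ge1/2$ in $\Pi_0$. For $z=e^{i\theta}$ with $|\theta|<\pi/2$,
each zero of $\psi_n$ is at distance at least $\cos\theta$ from $z$. Using
$\partial_\theta^2U\le-1/\pi$, we obtain
\begin{equation}\label{eq:a-bound}
|a(-z)|^2\le|a(z)|^2\le C\,\gamma^ne^{-n\theta^2/\pi}(\cos\theta)^{-6}.
\end{equation}

\medskip
\noindent\textit{The oscillatory integral.}
We show that
\begin{equation}\label{eq:J-bound}
\|J(z,t)\|\le\frac{C}{\sqrt n\,|\Re z|}\qquad(z\in\mathcal Z,\ t\ge0).
\end{equation}
Let $V(y):=v(iy)/\max(1,|y|)^n$. Summing geometric series gives
\begin{equation}\label{eq:V}
\|V(y)\|^2\le\min\Bigl(n,\frac1{|1-y^2|}\Bigr),\qquad
\|V'(y)\|^2\le\frac{1+y^2}{|1-y^2|^3}.
\end{equation}
The function $k(y):=(1-iy)/(z-iy)=1+(1-z)/(z-iy)$ satisfies
$[k]_\R\le C/|\Re z|$. Since $1/a=\psi_nhe^{-n\Omega}$,
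\[
J(z,t)=\frac1{2\pi}\int_\R k(y)\,\frac{(\psi_nh)(iy)\,V(y)}{1-iy}\,
e^{i(ty-n\varphi(y))}dy .
\]
Put $\psi(s):=s(s^2+1)/(s+1)^3$ and split
$\psi_nh=\psi_n(h-1)+(\psi_n-\psi)+\psi$.

We have $|\psi_n(iy)|\le C\min(1,|1-y^2|+1/n)$, so \eqref{eq:V} gives
$\int|\psi_n|^2\|V\|^2dy\le C$. By Cauchy--Schwarz and \eqref{eq:h}, the
contribution of the first term obeys \eqref{eq:J-bound}. So does that of the
second, because $|\psi_n-\psi|\le C/\sqrt n$ on the axis and
$\int\|V\|\,|1-iy|^{-1}dy\le C$.

For the third term, let $F(y):=\psi(iy)V(y)/(1-iy)$, and consider the
intervals $I=\pm[R,2R]$ with $R=2^j$, $j\in\mathbb Z$. From \eqref{eq:V} we get
\[
[F]_I\le C\min(R,R^{-2}).
\]
Here the zero of $\psi$ at the origin is used for small $R$. Its zeros at
$\pm i$ give the integrable bound $\|F'\|\le C|1-y^2|^{-1/2}$ near $y=\pm1$.
By \eqref{eq:curvature}, the second derivative of the phase has modulus at
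least $cn\min(R,R^{-3})$ inside $I$. By \eqref{eq:vdc}, the interval $I$
contributes at most
\[
\frac{C}{\sqrt n\,|\Re z|}\min(R^{1/2},R^{-1/2}).
\]
Summing over $j$ proves \eqref{eq:J-bound}.

\medskip
Finally, Lemma~\ref{lem:transient}, \eqref{eq:a-bound} and \eqref{eq:J-bound}
give
\[
\|e^{At}\|^2\le2n+\frac{C\gamma^n}{n^2}
\sum_{e^{i\theta}\in\mathcal Z,\ |\theta|<\pi/2}
\frac{e^{-n\theta^2/\pi}}{(\cos\theta)^8}.
\]
The angles are spaced by $\pi/(2n)$, so those with $|\theta|\le1$ contribute at
most $C\sqrt n$ to the sum. The others contribute at most $Cn^9e^{-n/\pi}$.
Thus $\|e^{At}\|^2\le Cn^{-3/2}\gamma^n$ for all $t\ge0$.
\end{proof}

\subsection{A prescribed stability margin}

The next result gives the sharp order in Izmailov's bound for the chain of
integrators.

\begin{theorem}\label{thm:izmailov}
Fix $\sigma_0>1$. For all $n\ge2$ and $\sigma\ge\sigma_0$,
\[
cM\le\mu_n(\sigma)\le CM,\qquad
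M:=\frac{(1+\sigma)^{n-1}}{n^{3/4}(1+n/\sigma)^{1/4}},
\]
where $c$ is absolute and $C$ depends only on $\sigma_0$. The upper bound
holds for the choice $a(s)=(s+\sigma)^n$.
\end{theorem}

\begin{proof}
\noindent\textit{Lower bound.}
Let $a(s)=\prod_k(s+\lambda_k)$ be real, with $\Re\lambda_k\ge\sigma$. Put
$a_n:=1$ and $\tilde a:=(a_0,\dots,a_{n-2},0)^\top$. We first show that
\begin{equation}\label{eq:spread}
\|\tilde a\|\ge c\,a(1)(1+n/\sigma)^{-1/4}.
\end{equation}
Factoring $a$ over $\R$ exhibits $(a_k/a(1))_{k=0}^n$ as the distribution of a
sum of independent variables with values in $\{0,1,2\}$. Its variance is thus
at most twice its mean, and its mean is $a'(1)/a(1)\le n/\sigma$. By
Chebyshev's inequality, at least half of the mass lies on at most
$C(1+n/\sigma)^{1/2}$ integers. Cauchy--Schwarz gives \eqref{eq:spread} for the
full vector $(a_0,\dots,a_n)$. Its last two entries may be dropped, since
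\[
a_{n-2}\ge\sum_{j<k}\Re\lambda_j\,\Re\lambda_k\ge a_{n-1}/2\ge a_n .
\]

Start the system at $\xi=\tilde a/\|\tilde a\|$, and let $\hat x_k$ be the
Laplace transform of the $k$-th component. The first $N$ state equations give
$\hat x_k=s^{k-N}\hat x_N+\sum_{j=k}^{N-1}s^{k-j-1}\xi_j$. The last one then
gives
\[
\hat x_N(s)=-\frac{s^{n-2}}{a(s)}\sum_{l=0}^{n-2}s^{-l}
\sum_{k=0}^{n-2-l}a_k\xi_{k+l}.
\]
The inner sum equals $\|\tilde a\|$ for $l=0$, and it has modulus at most
$\|\tilde a\|$ for every $l$. Hence
$|\hat x_N(s)|\ge\frac12\|\tilde a\|\,|s|^{n-2}/|a(s)|$ when $|s|\ge3$.

Take $s=\sigma+iy$ with $y\ge3\sigma\sqrt n$. With $u=s-1$ and
$\nu=1+\lambda_k$, we have $\Re u\ge0$ and $|\nu|\ge1+\sigma$. The inequality
between arithmetic and geometric means gives
\[
\Bigl|1+\frac u\nu\Bigr|\,\Bigl|1+\frac u{\bar\nu}\Bigr|
\le1+2\,\Re u\;\Re\frac1\nu+\frac{|u|^2}{|\nu|^2}
\le\Bigl|1+\frac u{1+\sigma}\Bigr|^2 .
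\]
Multiplying over $k$, we get $|a(s)|/a(1)\le|s+\sigma|^n/(1+\sigma)^n$. In the
chosen range $|s+\sigma|^n\le C|s|^n$, so \eqref{eq:spread} yields
\[
|\hat x_N(\sigma+iy)|\ge c\,(1+\sigma)^n(1+n/\sigma)^{-1/4}y^{-2}.
\]
By Plancherel's theorem,
\[
\frac{\sup_t|x_N(t)|^2}{2\sigma}\ge\int_0^\infty e^{-2\sigma t}x_N(t)^2dt
\ge\frac{c\,(1+\sigma)^{2n}}{(1+n/\sigma)^{1/2}\,\sigma^3n^{3/2}} .
\]
Therefore $\sup_t\|e^{At}\|\ge cM$.

\medskip
\noindent\textit{Upper bound.}
Let $a=(s+\sigma)^n$ and $z\in\mathcal Z$. From here on, $C$ may depend on
$\sigma_0$. For $|y|\le2\sigma$ we have $|z-iy|\ge c\max(1,|y|)/n$, and
$\max(1,|y|)\le\rho|\sigma+iy|$ with $\rho:=\max(1/\sigma_0,2/\sqrt5)<1$. This
range contributes at most $Cn^{3/2}\rho^{n-2}/\sigma$ to $\|J(z,t)\|$.

On $I=\pm[R\sigma,2R\sigma]$, with $R=2,4,8,\dots$, the integrand of $J$ is
$Fe^{i\Phi}$, where
\[
F(y)=\frac{V(y)}{z-iy}\Bigl(1+\frac{\sigma^2}{y^2}\Bigr)^{-n/2},\qquad
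\Phi(y)=ty-n\arctan\frac y\sigma .
\]
The last factor of $F$ is monotone on $I$, so \eqref{eq:V} gives
$[F]_I\le C(R\sigma)^{-2}e^{-cn/R^2}$. Also $|\Phi''|\ge cn/(\sigma^2R^3)$. By
\eqref{eq:vdc}, the interval contributes at most
$C\sigma^{-1}(nR)^{-1/2}e^{-cn/R^2}$. Adding all contributions, we obtain
$\|J(z,t)\|\le C\sigma^{-1}n^{-3/4}$.

For $|\theta|\le\pi$ we have
$|a(e^{i\theta})|^2\le(1+\sigma)^{2n}e^{-cn\theta^2/\sigma}$. The average of
$|a|^2$ over $\mathcal Z$ is thus at most
$C(1+\sigma)^{2n}(1+n/\sigma)^{-1/2}$. Lemma~\ref{lem:transient} gives
$\|e^{At}\|^2\le2n+CM^2$, and the first term is absorbed because
$M\ge2^{n-2}/n$.
\end{proof}

\section{Control and filtering interpretations}\label{sec:interp}

\subsection{Design by invariant ellipsoids}

Suppose that the ellipsoid $\{x:x^\top Xx\le1\}$ contains the unit ball and
that $X$ satisfies \eqref{eq:lyap} for some companion matrix. By
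Theorem~\ref{thm:sandwich} with $L=I$, an ellipsoid
$\{x:x^\top Y_0^{-1}x\le1\}$ with $\sigma$-lossless $Y_0$ lies between the two
sets. By Lemma~\ref{lem:lossless}(ii), it contracts at the same rate under a
suitable feedback. Any design criterion that is monotone under inclusion can
therefore be optimized over lossless matrices. These have $n$ free parameters
instead of $n(n+1)/2$.

Theorems~\ref{thm:asymptotics} and~\ref{thm:peak} also measure the
conservatism of the method for the chain of integrators:
\[
\sqrt{\kappa_n(0)}\asymp\sqrt n\;\mu_n(0)\asymp\sqrt n\;\mu_n^\circ .
\]
Restricting the controller to static linear feedback costs only a bounded
factor. Requiring a quadratic certificate costs a factor of order $\sqrt n$.

\subsection{Observers and error covariances}

Consider an observer that estimates the state of the chain from its first
component. After the order of the coordinates is reversed, the error matrix is
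the transpose of a companion matrix. The bounds on $\mu_n(\sigma)$ in
Theorems~\ref{thm:peak} and~\ref{thm:izmailov} thus apply to the peaking of
observers. With white process and measurement noise, the stationary error
covariance in these coordinates satisfies \eqref{eq:lyap} with $\sigma=0$. Its
condition number is at least $\kappa_n(0)$ for every stabilizing gain and all
noise covariances. This includes the steady-state Kalman filter.

\subsection{Krylov matrices of accretive matrices}

The Gramian normalization in \cite{Ferrante,WCC} leads to real matrices $M$
with $M+M^\top\succeq0$. For such an $M$ and a real vector $x$, suppose that
$\mathcal K=[x,\,-Mx,\,\dots,\,(-M)^Nx]$ has full column rank. Then
$\mathcal K^\top\mathcal K$ is $0$-dissipative, so \eqref{eq:weak} gives
\[
\cond\mathcal K\ge\sqrt{\kappa_n(0)} .
\]
Equality holds when $(A,X)$ is optimal, $M=-X^{-1/2}A^\top X^{1/2}$, and $x$ is
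the first column of $X^{-1/2}$, because then $\mathcal K=X^{-1/2}$. This is the
counterpart, for accretive matrices, of the bounds for Hermitian Krylov
matrices in \cite{Beckermann}.

\section{Conclusions}\label{sec:concl}

The stable spectral factor is maximal in the entrywise order and minimal
against dissipative matrices. Together, these properties turn the optimal
conditioning of companion Lyapunov functions into an extremal problem for
polynomials. We solved it exactly for $\sigma\ge1$ and up to a factor $1+o(1)$
for each fixed $\sigma\in[0,1)$. The case $\sigma=0$ also gives the optimal
conditioning of real positive definite Hankel matrices. The least transient
peak was determined up to constant factors for $\sigma=0$ and for
$\sigma\ge\sigma_0>1$. We have not determined $\mu_n(\sigma)$ for
$0<\sigma\le1$, nor the leading constants in Theorem~\ref{thm:peak}. In
particular, we do not know whether $\mu_n(0)/\mu_n^\circ$ tends to one.

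\end{document}
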